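\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Hone}{\mathcal H_1}
\newcommand{\Htwo}{\mathcal H_2}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ciid}{\mathcal C_{\mathrm{iid}}}
\newcommand{\Cind}{\mathcal C_{\mathrm{ind}}}
\newcommand{\Czf}{\mathcal C_{\mathrm{zf}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\tQ}{\widetilde Q}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf The Sharp Cost of Checking the Turing--Good Identities
for Log Bayes Factors with Independent Bounded Terms}
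\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Good checks validate a Bayes factor program by comparing the two sides of a
Turing--Good identity. Okada (2026) showed that the half-order exponent is the
most stable choice when each side is estimated by a sample mean. However, the
relative variance of these means can be exponential in the size $n$ of a
dataset. We determine how far this can be improved by an arbitrary test that
sees only the computed Bayes factors. Suppose that, under each simulator, the
log Bayes factor is distributed as a sum of $n$ independent terms whose ranges
are at most a fixed, known $b$. Detecting a fixed relative violation of the
identity of order $t$ then takes, in the worst case,
\[
\exp\Bigl\{(1+o(1))\frac{(\log n)^2}{\log\coth(bs/4)}\Bigr\}
\quad\text{draws},\qquad s=\max\{|t|,|1-t|\}.
\]
For identically distributed terms the denominator becomes
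$W(4\log n/(ebs))$, where $W$ is Lambert's function, and we determine the cost
up to a polynomial factor. In both cases no polynomial budget suffices, an
exponential budget is unnecessary, and the half order is cheaper than every
other fixed exponent by a superpolynomial factor. Under the same assumptions,
two-sample estimation of a ratio of normalizing constants costs the square
root of the half-order check, to leading order in the exponent.
\end{abstract}

\section{Introduction}

The Bayes factor $B=p_1/p_2$ compares two hypotheses $\Hone$ and $\Htwo$
through their marginal likelihoods. It satisfies the Turing--Good identities
\citep{Good1985}
\begin{equation}\label{eq:TG}
\E_{\Htwo}[B^t]=\E_{\Hone}[B^{t-1}].
\end{equation}
A \emph{Good check} \citep{Sekulovski2024} tests a program for $B$ by
simulating datasets, running the program on each, and asking whether the
outputs are compatible with \eqref{eq:TG}. \citet{Okada2026} studied the checks
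that estimate each side by a sample mean. Among these, $t=\half$ minimizes the
larger of the two variances, and it is the only exponent that keeps both finite
for all mutually absolutely continuous pairs. At this exponent both sides equal
the overlap $\rho=\int\sqrt{p_1p_2}$, and each summand has variance
$1-\rho^2$.

When $\rho$ is small, both sides are close to zero and the informative quantity
is their ratio. A mean of $m$ draws has relative variance $(\rho^{-2}-1)/m$.
For $n$ independent observations from one of two fixed distinct laws, $\rho$
decays exponentially in $n$. This variance is then large unless $m$ is
exponentially large.

Estimators of normalizing-constant ratios meet the same obstacle. The optimal
bridge \citep{Bennett1976,MengWong1996} is governed by the overlap
$\int 2p_1p_2/(p_1+p_2)\le\rho$. \citet{Micaletto2026} proves finite-sample
bounds in terms of this overlap, together with matching local lower bounds.
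For one-sided sampling, see \citet{ChatterjeeDiaconis2018} and
\citet{BlockShetty2026}. These results do not restrict the log density ratio to
be a sum of independent terms. Annealing achieves polynomial cost
(see \citealp{Guo2026}), but it samples intermediate distributions, which a
Good check does not have.

This leads to the question of the paper: \emph{if the log Bayes factor is a sum
of many independent bounded terms, and only the total is reported, how many
draws does the best possible check need?}

Let each of the $n$ terms have range at most $b$, and let $\eps$ be the
tolerance on the logarithmic scale. For $s>0$ put
\begin{equation}\label{eq:gamma}
\gamma(s):=
\begin{cases}
\log\coth(bs/4) & \text{for independent terms},\\[2pt]
W\bigl(4\log(n/\eps)/(ebs)\bigr) & \text{for i.i.d.\ terms},
\end{cases}
\end{equation}
where $W(x)e^{W(x)}=x$. We keep $b$ and the error probability fixed and assume
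$\log(n/\eps)\asymp\log n$, which includes every fixed $\eps$. For each task
below we show that the minimax number of draws $N$ satisfies
\begin{equation}\label{eq:form}
\log N=\frac{\log n\,\log(n/\eps)}{\Gamma}
\Bigl\{1+O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr\},
\end{equation}
and we identify $\Gamma$. The results fall into three parts.

\begin{enumerate}
\item \textbf{Matching bounds through cumulants (Section~\ref{sec:theory}).}
About $n^k$ draws reveal the first $k$ cumulants of the log Bayes factor. We
find, up to a power of $k$, how accurately those cumulants determine a side of
\eqref{eq:TG}. We also construct models that attain this uncertainty and that
no test can distinguish with substantially fewer draws.

\item \textbf{The cost of a Good check at every exponent
(Section~\ref{sec:checks}).}
For the identity of fixed order $t$, $\Gamma=\gamma(\max\{|t|,|1-t|\})$. The
half order is therefore uniquely cheapest even when every test is allowed. With
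a polynomial budget, a violation by a factor $e^{cn}$ can escape every test.

\item \textbf{A square-root law for ratio estimation
(Section~\ref{sec:ratios}).}
For a ratio of normalizing constants, $\Gamma=\gamma(1)$ with draws from one
model and $\Gamma=2\gamma(\half)$ with draws from both.
\end{enumerate}

Several ingredients are classical. Cumulant expansions of free energies go back
to \citet{Zwanzig1954}, and \citet{HummerSzabo1996} combine cumulants from the
two end states. Approximating a zero-free partition function from
logarithmically many exact derivatives is the interpolation method of
\citet{Barvinok2016}. Lower bounds by moment matching are standard
\citep{CaiLow2011,WuYang2020}, and \citet{DP2015} use moment matching to
compare sums of indicators. We also use the algorithm of \citet{Schur1917}, the
reactance functions of \citet{Foster1924}, and the rational approximation of
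the exponential due to \citet{Newman1979} and \citet{Braess1984}. The
contribution here is the sharp sampling cost \eqref{eq:form}, with lower bounds
that stay inside the class of independent sums.

Section~\ref{sec:discussion} discusses the scope of the assumptions.

\section{Cumulant structure and the cost of an exponential moment}
\label{sec:theory}

\subsection{Setup and basic properties}

For a compactly supported law $Q$ on $\mathbb R$, let
\[
M_Q(z):=\int e^{zy}\,Q(dy),\qquad \psi_Q:=\log M_Q,\qquad
Q^{[u]}(dy):=\frac{e^{uy}\,Q(dy)}{M_Q(u)}\quad(u\in\mathbb R).
\]
The $j$th cumulant of the tilted law $Q^{[u]}$ is $\psi_Q^{(j)}(u)$. Fix $b>0$
and let $S_b:=\{z:|\im z|<\pi/b\}$. The map $z\mapsto\tanh(bz/4)$ sends this
strip conformally onto the unit disc. We consider three classes of laws.
\begin{itemize}
\item $\Cind$ consists of the laws of sums of $n$ independent variables, each
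taking values in some interval of length $b$.
\item $\Ciid$ is the subclass in which the variables are identically
distributed.
\item $\Czf$, the zero-free class, consists of the laws supported in some
interval of length $nb$ for which $M_Q$ has no zero in $S_b$.
\end{itemize}
Each class is closed under translation and tilting. If $|U-a|\le b/2$, then
$\re e^{z(U-a)}>0$ for $z\in S_b$. Hence $\Ciid\subset\Cind\subset\Czf$. For
$Q\in\Czf$ we take the branch of $\psi_Q$ on $S_b$ with $\psi_Q(0)=0$.

\paragraph*{Conventions.}
The symbol $\cC$ denotes any one of the three classes. The function $\gamma$ is
given by the first line of \eqref{eq:gamma} for $\Cind$ and $\Czf$, and by the
second for $\Ciid$. It is strictly decreasing in both cases. We fix an error
probability $\alpha\in(0,\half)$, write
\[
\ell:=\log n,\qquad L:=\log(n/\eps),
\]
and assume throughout that $L\asymp\ell$ and that $n$ is large. Procedures may
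depend on $n,b,\eps,\alpha$ and $\cC$. The positive constants $c,C,k_0$ depend
only on the fixed parameters, and $c,C$ may change from line to line.

\begin{lemma}[Analytic bounds]\label{lem:analytic}
Let $Q\in\Czf$.
\begin{enumerate}[(i)]
\item If $Q$ is supported in $[-nb/2,nb/2]$, the Taylor coefficients of
$\Phi(\zeta):=\psi_Q(\frac4b\artanh\zeta)$ have modulus at most $12n$.
\item For $k\ge1$ and $z\in S_{b(1+1/k)}$, we have
$|\psi_Q'(z)-\psi_Q'(0)|\le Cnk^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $|M_Q(z)|\le e^{nb|z|/2}$, we have
$\re\Phi(\zeta)\le2n|\artanh\zeta|$. By Parseval's identity, the right side has
mean at most $3n$ on every circle of radius less than one about the origin. The
mean of $\re\Phi$ is $\Phi(0)=0$, so the mean of $|\re\Phi|$ is at most $6n$.
Computing the Fourier coefficients of $\re\Phi$ and letting the radius tend to
one gives the claim.

(ii) The statement is invariant under translation, so assume the support
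condition of (i). Then $|\Phi'(\zeta)|\le12n(1-|\zeta|)^{-2}$. For purely
imaginary $z\in S_{b(1+1/k)}$, the point $\zeta=\tanh(bz/4)$ satisfies
$1-|\zeta|\ge\pi/\{4(k+1)\}$ and $|d\zeta/dz|\le b/2$. Thus
$|\psi_Q'(z)|\le Cnk^2$. Applying this to the tilts $Q^{[u]}$, which have the
same support, extends the bound to the whole strip.
\end{proof}

\begin{lemma}[Accuracy of sample cumulants]\label{lem:sample}
Let $\widehat Q$ be the empirical law of $m\ge C$ independent draws from
$Q\in\Czf$. With probability at least $1-\alpha/4$, the function
$\psi_{\widehat Q}-\psi_Q$ is holomorphic and bounded by $C/\sqrt m$ on
$|z|\le n^{-1/2}$. On this event,
\[
|\psi_{\widehat Q}^{(j)}(0)-\psi_Q^{(j)}(0)|\le C\,j!\,n^{j/2}/\sqrt m
\qquad\text{for all }j\ge1.
\]
\end{lemma}

\begin{proof}
The function $R:=M_{\widehat Q}/M_Q-1$ is unchanged by translation, so assume
that $Q$ has mean zero. Lemma~\ref{lem:analytic}(ii) and Cauchy's estimate give
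$|\psi_Q''|\le Cn$ on a fixed disc about zero. Hence $|\psi_Q|\le C$ on
$|z|\le4n^{-1/2}$. On the circle $|z|=2n^{-1/2}$,
\[
\E|R(z)|^2\le\frac{M_Q(2\re z)}{m|M_Q(z)|^2}\le\frac Cm .
\]
By Cauchy's formula, the supremum of $|R|$ on $|z|\le n^{-1/2}$ is at most
twice its mean on that circle. Markov's inequality bounds this supremum by
$C/\sqrt m\le\half$ with the required probability. Finally,
$\psi_{\widehat Q}-\psi_Q=\log(1+R)$, and Cauchy's estimate bounds the
derivatives.
\end{proof}

\paragraph*{Two estimation problems.}
All our results reduce to estimating $\psi_Q(s)$ for an unknown $Q\in\cC$. A
\emph{sample of size $m$} consists of $m$ independent draws from $Q^{[u]}$ for
each $u$ in a set $T$. The table defines the two problems and a rate $\omega_k$
for each.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Problem & $T$ & $s$ & $\omega_k$ for $\Cind,\Czf$ & $\omega_k$ for $\Ciid$\\
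\midrule
one-sided & $\{0\}$ & fixed, nonzero & $\tanh(b|s|/4)^k$ & $\{eb|s|/(4k)\}^k$\\
two-sided & $\{0,1\}$ & $1$ & $\tanh(b/8)^{2k}$ & $\{eb/(16k)\}^{2k}$\\
\bottomrule
\end{tabular}
\end{center}
In both columns, the two-sided rate is the one-sided rate at $s=\half$ with $k$
doubled. This is the source of the square-root law.

\subsection{What $k$ cumulants determine}

The i.i.d.\ case needs polynomial substitutes for the half-order functions
$e^{\pm y/2}$. The construction is that of \citet{Newman1979} and
\citet{Braess1984}; we derive the form that we use. Let $J:=[-b/2,b/2]$ and
$J':=[-2b-1,2b+1]$.

\begin{lemma}[Rational approximation of the exponential]\label{lem:pade}
As $k\to\infty$ through even integers, there are real polynomials $F,G$ of
degrees at most $k-1$ and $k$, and numbers $\eta\sim\{eb/(16k)\}^{2k}$, such
that $F\to e^{y/2}$ and $G\to e^{-y/2}$ uniformly on $J'$, and
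\begin{align}
G(y)e^y/F(y)&=1+2\eta\{\cos(2k\theta)+o(1)\}
&&\text{uniformly for }y=(b/2)\cos\theta\in J,\label{eq:in}\\
G(y)e^y/F(y)&\ge1 &&\text{for }y\in J'\setminus J.\label{eq:out}
\end{align}
The estimates are uniform for $b$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $f/g$ be the Pad\'e approximant to $e^x$ of type $(k-1,k)$, with
$f(0)=g(0)=1$. It is classical \citep{BGM1996} that $f\to e^{x/2}$ and
$g\to e^{-x/2}$ locally uniformly in $\mathbb C$, and that
\begin{equation}\label{eq:remainder}
g(x)e^x-f(x)=\frac{(-1)^kx^{2k}}{(2k-1)!}\int_0^1v^k(1-v)^{k-1}e^{vx}\,dv .
\end{equation}
The $\mathrm{Beta}(k+1,k)$ law concentrates at $\half$. Hence, locally
uniformly,
\[
\frac{g(x)e^x}{f(x)}=1+c_kx^{2k}\{1+o(1)\},\qquad
c_k:=\frac{k!\,(k-1)!}{(2k-1)!\,(2k)!}\sim\Bigl(\frac e{4k}\Bigr)^{2k}.
\]
Put $a=b/4$ and $\eta=c_ka^{2k}$. With $y=a(z+1/z)$, define
$F(y)=f(az)f(a/z)$ and $G(y)=g(az)g(a/z)$. These expressions are invariant
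under $z\mapsto1/z$, so they are polynomials in $y$ of the stated degrees. They
also have the stated limits. For $z=e^{i\theta}$ we obtain
$Ge^y/F=|1+\eta e^{2ik\theta}\{1+o(1)\}|^2$, which is \eqref{eq:in}. For
$y\in J'\setminus J$, the numbers $az$ and $a/z$ are real and bounded. At such
points \eqref{eq:remainder} gives $g(x)e^x\ge f(x)>0$, which proves
\eqref{eq:out}.
\end{proof}

\begin{proposition}[Recovery from cumulants]\label{prop:modulus}
In either problem, let $k\ge k_0$ be even and let $0\le\tau\le1$. Suppose that
$Q,\tQ\in\cC$ satisfy $|\psi_Q^{(j)}(u)-\psi_{\tQ}^{(j)}(u)|\le\tau$ for
$1\le j\le k$ and $u\in T$. Then, for a constant $C_0$,
\[
|\psi_Q(s)-\psi_{\tQ}(s)|\le Cnk^2\omega_k+k^{C_0k}\tau .
\]
\end{proposition}

\begin{proof}
\emph{The classes $\Cind$ and $\Czf$.}
Let $b_+=b(1+1/k)$ and $\phi=\psi_Q'-\psi_{\tQ}'$. By
Lemma~\ref{lem:analytic}(ii), $|\phi|\le Cnk^2$ on $S_{b_+}$. Use the disc
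variable $\zeta=\tanh(b_+z/4)$, with inverse $z(\zeta)$. Let $\zeta_u$ be the
image of $u$, and put $\Omega(\zeta)=\prod_{u\in T}(\zeta-\zeta_u)^k$. The
polynomial of degree less than $k|T|$ that interpolates $\phi(z(\zeta))$ at the
zeros of $\Omega$ is given by Hermite's formula:
\[
H(\zeta)=\sum_{u\in T}\frac1{2\pi i}\oint_{|\xi-\zeta_u|=c}
\frac{\Omega(\xi)-\Omega(\zeta)}{\xi-\zeta}\,
\frac{\phi(z(\xi))}{\Omega(\xi)}\,d\xi .
\]
In the integral around $\zeta_u$, we may replace $\phi$ by its Taylor
polynomial of degree $k-1$ at $u$, because this does not change the residue.
That polynomial is bounded by $C\tau$ on the contour. Moreover,
$|\Omega|\ge c^k$ on the contours and $|\Omega'|\le C^k$ on the unit disc.
Therefore $|H|\le C^k\tau$ on the unit disc.

The function $\phi(z(\zeta))-H(\zeta)$ vanishes to order $k$ at each $\zeta_u$.
Repeated use of the Schwarz lemma gives, for real $x$,
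\[
|\phi(x)|\le Cnk^2\prod_{u\in T}\tanh(b_+|x-u|/4)^k+C^k\tau .
\]
By concavity of $\tanh$, replacing $b_+$ by $b$ costs a factor of at most
$(1+1/k)^{2k}\le e^2$. For $x$ between $0$ and $s$, the resulting product is at
most $\omega_k$. In the one-sided problem this follows from monotonicity. In
the two-sided problem, concavity of $\log\tanh$ places the maximum at
$x=\half$. Integrating $\phi$ from $0$ to $s$ proves the claim.

\emph{The class $\Ciid$.}
Write $Q=\mu^{*n}$ and $\tQ=\nu^{*n}$. A common translation changes neither the
hypothesis nor the conclusion, so assume that $\mu$ is supported in $J$. The
means of $\mu$ and $\nu$ differ by at most one, so $\nu$ is supported in $J'$.

For $u\in T$, let $D$ be the Taylor polynomial of degree $k$ of
$\psi_{\nu^{[u]}}-\psi_{\mu^{[u]}}$ at zero. Then $|D|\le e\tau/n$ on the unit
disc, and
\[
M_{\nu^{[u]}}-M_{\mu^{[u]}}=M_{\mu^{[u]}}(e^D-1)+O(z^{k+1}).
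\]
By Cauchy's estimate, the $j$th moments of the two tilts differ by at most
$Cj!\,\tau/n$ for $j\le k$. The coefficients of a polynomial $P$ of degree at
most $k$ are bounded by $C^k\max_J|P|$. Consequently
\begin{equation}\label{eq:poly}
\Bigl|\int P\,d\mu^{[u]}-\int P\,d\nu^{[u]}\Bigr|
\le k^{Ck}\,\frac\tau n\,\max_J|P| .
\end{equation}

In the one-sided problem, let $q$ be the monic Chebyshev polynomial of degree
$k/2$ for $J$, so that $q^2\le4(b/4)^k$ on $J$. Let $P$, of degree less than
$k$, interpolate $e^{sy}$ at the zeros of $q^2$. The remainder formula gives
$|e^{sy}-P(y)|\le C|s|^kq(y)^2/k!$ on $J'$. In particular, $\max_J|P|\le C$.
Applying \eqref{eq:poly} to $P$ and to $q^2$, and using $k!\ge(k/e)^k$, yields
\[
|M_\mu(s)-M_\nu(s)|\le C\omega_k+k^{Ck}\tau/n .
\]
Both $M_\mu(s)$ and $M_\nu(s)$ are at least $c$. Taking logarithms and
multiplying by $n$ proves the claim.

In the two-sided problem, use the identity
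$M_\mu(1)=\int Ge^y\,d\mu\big/\int G\,d\mu^{[1]}$ and its analogue for $\nu$.
Lemma~\ref{lem:pade} gives
\[
M_\mu(1)\le(1+3\eta)\frac{\int F\,d\mu}{\int G\,d\mu^{[1]}},\qquad
M_\nu(1)\ge(1-3\eta)\frac{\int F\,d\nu}{\int G\,d\nu^{[1]}} .
\]
All four integrals lie in $[c,C]$. By \eqref{eq:poly},
$\psi_\mu(1)-\psi_\nu(1)\le C\omega_k+k^{Ck}\tau/n$. Repeating the argument
with $\mu$ and $\nu$ exchanged gives the reverse bound. Multiplying by $n$
completes the proof.
\end{proof}

\subsection{Independent sums that no test can distinguish}

We next show that the rate $\omega_k$ is attained. The difficulty for $\Cind$
is that an extremal analytic function need not be a difference of cumulant
generating functions. We replace it by a rational function with the same
interpolation data, whose zeros and poles define Bernoulli variables.

\begin{lemma}[Matching blocks]\label{lem:blocks}
In either problem, let $k\ge k_0$ be even. Put $d=1$ for $\Ciid$ and $d=2k$
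otherwise. There are laws $\mu,\nu$, each of a sum of $d$ independent variables
with range at most $b$, such that
\begin{enumerate}[(i)]
\item for each $u\in T$, the laws $\mu^{[u]}$ and $\nu^{[u]}$ have the same
moments of all orders less than $k$;
\item $|\psi_\mu(s)-\psi_\nu(s)|\ge c\,\omega_k/k$.
\end{enumerate}
The constants are uniform for $b$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
\emph{The classes $\Cind$ and $\Czf$.}
The variable $v=e^{bz/2}$ maps $S_b$ onto the right half-plane. For real $u$
put
\[
\beta_u(z):=\tanh\frac{b(z-u)}4=\frac{v-e^{bu/2}}{v+e^{bu/2}},\qquad
h(z):=\int_0^z\prod_{u\in T}\beta_u(x)^k\,\beta_0'(x)\,dx .
\]
Integrating along a radius in the variable $\beta_0$ shows that
$|h|\le|\beta_0|<1$ on $S_b$. The function $h$ is real on $\mathbb R$, and $h'$
vanishes to order $k$ on $T$. Since $k$ is even, the integrand is nonnegative
on $\mathbb R$. It is at least $c\omega_k$ within distance $c/k$ of $s$ in the
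one-sided problem, and of $\half$ in the two-sided problem. Hence
\begin{equation}\label{eq:hs}
|h(s)|\ge c\,\omega_k/k .
\end{equation}

Call a real rational function of $v$ \emph{inner} if its modulus is at most one
in the right half-plane and equal to one on the imaginary axis. Schur's
algorithm gives the following statement. If $h_0$ is holomorphic on $S_b$, real
on $\mathbb R$ and bounded by one, then for any real $u_1,\dots,u_j$ there is
an inner $\Theta$ of degree at most $j$ that agrees with $h_0$ at these points,
counted with multiplicity.

We recall the induction. If $j=0$, take $\Theta=1$. Otherwise let
$a=h_0(u_1)$. If $|a|=1$, then $h_0$ is constant and we take $\Theta=h_0$. If
$|a|<1$, the function $h_1=(h_0-a)/\{(1-ah_0)\beta_{u_1}\}$ is bounded by one,
by the Schwarz lemma. Let $\Theta_1$ interpolate $h_1$ at $u_2,\dots,u_j$, and
put $\Theta=(a+\beta_{u_1}\Theta_1)/(1+a\beta_{u_1}\Theta_1)$. This function is
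inner of degree at most $j$, and $\Theta-h_0$ is a holomorphic multiple of
$\beta_{u_1}(\Theta_1-h_1)$.

Apply the statement to $h$, with each of the points $0$ and $s$ repeated $k$
times. The resulting $\Theta$ has degree at most $2k$ and vanishes at $z=0$, so
$|\Theta|<1$ in the right half-plane. Thus
\[
\Lambda:=\frac{1+\Theta}{1-\Theta}
\]
has positive real part there and is purely imaginary on the imaginary axis.
Because it has real coefficients, $\Lambda$ is an odd function of $v$. It has
no zero or pole in the right half-plane, and by oddness none in the left. It
follows that
\[
\Lambda^2=A(v^2)/\widetilde A(v^2),
\]
where $A,\widetilde A$ are polynomials of degree at most $2k$ with all roots in
$(-\infty,0]$. Since $\Lambda=1$ at $v=1$, we may normalize
$A(1)=\widetilde A(1)=1$.

Each of these polynomials is now a product of factors $(x+a)/(1+a)$ with
$a\ge0$, and each factor is a Bernoulli generating function. Since
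$v^2=e^{bz}$, we have $A(v^2)=M_\mu(z)$ and $\widetilde A(v^2)=M_\nu(z)$, where
$\mu,\nu$ are laws of sums of $2k$ independent $\{0,b\}$-valued variables, some
possibly constant. They satisfy
\[
\psi_\mu-\psi_\nu=2\log\Lambda=4\artanh\Theta .
\]
For $u\in T$ we have $\Theta=h(u)+O((z-u)^k)$. The cumulants of $\mu^{[u]}$ and
$\nu^{[u]}$ therefore agree up to order $k-1$, which proves (i). Since $\Theta$
equals $h(s)$ at $z=s$, \eqref{eq:hs} proves (ii).

\emph{The class $\Ciid$, one-sided problem.}
Regard the divided difference at the nodes $(b/2)\cos(j\pi/k)$, $0\le j\le k$,
as a signed measure. It annihilates polynomials of degree less than $k$, and
its weights alternate in sign. Applying it to the Chebyshev polynomial of
degree $k$ for $J$ shows that the absolute weights sum to $\half(4/b)^k$. Let
$\mu,\nu$ be its normalized positive and negative parts. Then (i) holds, and
for some $y_*\in J$,
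\[
M_\mu(s)-M_\nu(s)=4(bs/4)^ke^{sy_*}/k! .
\]
Since $M_\mu(s),M_\nu(s)\le C$, Stirling's formula gives (ii).

\emph{The class $\Ciid$, two-sided problem.}
Take $F,G,\eta$ from Lemma~\ref{lem:pade}, and let
$y_j=(b/2)\cos\{j\pi/(2k)\}$ for $0\le j\le2k$. We claim that zero lies in the
convex hull of the vectors
\[
\bigl(y_j^i,\ y_j^ie^{y_j}\bigr)_{0\le i<k}
\quad\text{and}\quad
-\bigl(y_j^i,\ y_j^ie^{y_j}/(1+\eta)\bigr)_{0\le i<k},
\qquad 0\le j\le2k .
\]
If not, a separating hyperplane gives polynomials $P,R$ of degree less than $k$
with $P<Re^y<(1+\eta)P$ at every $y_j$. In particular, $P(y_j)>0$. By
\eqref{eq:in}, the ratio $Ge^y/F$ exceeds $1+\eta$ at $y_j$ for even $j$ and is
less than one for odd $j$. Thus $GP-FR$ alternates strictly in sign at $2k+1$
points. Its degree is at most $2k-1$, a contradiction.

The convex weights define nonnegative measures $\mu,\nu$ on $J$, not both zero,
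with
\[
\int y^i\,d\mu=\int y^i\,d\nu,\qquad
(1+\eta)\int y^ie^y\,d\mu=\int y^ie^y\,d\nu\qquad(0\le i<k).
\]
Their masses are equal, so we may normalize both to be probability measures.
Then (i) holds, and $\psi_\nu(1)-\psi_\mu(1)=\log(1+\eta)\ge c\omega_k$.
\end{proof}

\begin{proposition}[Indistinguishable sums]\label{prop:twins}
Fix $K>0$. In either problem, let $k$ be even with $k_0\le k\le K\ell$. There
are $Q,\tQ\in\cC$ with
\[
|\psi_Q(s)-\psi_{\tQ}(s)|\ge c\,n\omega_k/k^2
\]
whose samples of size $m$ are at total variation distance $o(1)$, uniformly in
$k$ and in $m\le n^{-3}(n/\ell^9)^k$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:blocks} with $b_-=b-2/\ell$ in place of $b$. This
multiplies $\omega_k$ by a factor of at least $(b_-/b)^{2k}\ge c$. Take
$n'=\lfloor n/d\rfloor$ independent copies of the block defining $\mu$, and pad
with zeros to obtain $n$ terms. To every term add an independent
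$\mathcal N(0,\ell^{-6})$ variable conditioned to lie in $[-1/\ell,1/\ell]$.
Let $Q$ be the law of the total, and define $\tQ$ from $\nu$ in the same way.
Both laws belong to $\cC$, and $\psi_Q-\psi_{\tQ}=n'(\psi_\mu-\psi_\nu)$. This
gives the separation.

Tilting by $u\in\{0,1\}$ preserves independence. It turns each added variable
into a $\mathcal N(u\ell^{-6},\ell^{-6})$ variable conditioned on the same
interval. Hence $Q^{[u]}$ is within total variation distance
$2ne^{-\ell^4/3}$ of
\[
\mathcal N(u\sigma^2,\sigma^2)*(\mu^{[u]})^{*n'},\qquad\sigma^2:=n/\ell^6,
\]
and likewise for $\tQ^{[u]}$.

We compare single blocks by the usual Hermite expansion
\citep{CaiLow2011,WuYang2020}. Subtract the common mean of $\mu^{[u]}$ and
$\nu^{[u]}$ and divide by $\sigma$. The resulting laws are supported in
$[-a,a]$, where $a=2kb/\sigma\le1$. Let $m_j,\widetilde m_j$ be their moments.
After convolution with the standard normal density $\varphi$, the first law has
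density $\varphi\sum_jm_j\mathrm{He}_j/j!$, which is at least
$e^{-a^2/2}\varphi$ by Jensen's inequality. By orthogonality of the Hermite
polynomials, the $\chi^2$ divergence between the two convolutions is at most
\[
e^{a^2/2}\sum_{j\ge k}\frac{(m_j-\widetilde m_j)^2}{j!}\le Ca^{2k}.
\]
Their Hellinger distance is therefore at most $Ca^k$.

Convolution does not increase Hellinger distance. Replacing the $n'$ blocks one
at a time thus bounds the distance between the two Gaussian convolutions of the
full sums by $Cna^k$. Squared Hellinger distance is subadditive over
independent draws. The total variation distance between the samples is
therefore at most
\[
C\sqrt m\,na^k+8mne^{-\ell^4/3}.
\]
For large $n$ we have $a^2\le\ell^9/n$, so the first term is $O(n^{-1/2})$. The
second tends to zero because $m\le e^{K\ell^2}$.
\end{proof}

\subsection{A minimax principle for the number of draws}

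Define
\begin{equation}\label{eq:lambda}
\lambda:=\frac{L}{\gamma(|s|)}\quad\text{(one-sided)},\qquad
\lambda:=\frac{L}{2\gamma(\half)}\quad\text{(two-sided)}.
\end{equation}
Extend $\omega_k$ to real indices. Substitution shows that
$n\omega_\lambda=\eps$ in all four cases, so $\lambda$ is essentially the
number of cumulants needed for accuracy $\eps$.

\begin{theorem}[Each cumulant costs a factor of about $n$]\label{thm:core}
For each class and each problem, the following statements hold.
\begin{enumerate}[(i)]
\item If $\log m\ge\lambda(\ell+C\log\ell)$, some estimator based on a sample
of size $m$ is within $\eps/5$ of $\psi_Q(s)$ with probability at least
$1-\alpha/2$, for every $Q\in\cC$.
\item There are $Q,\tQ\in\cC$ with $|\psi_Q(s)-\psi_{\tQ}(s)|>2\eps$ whose
samples of size $m$ are at total variation distance $o(1)$ whenever
$\log m\le\lambda(\ell-C\log\ell)$.
\end{enumerate}
\end{theorem}

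\begin{proof}
We have $c\ell/\log\ell\le\lambda\le C\ell$. Let $k_+$ and $k_-$ be
$\lambda(1\pm3L^{-1}\log\ell)$, rounded up and down, respectively, to even
integers. Then $k_\pm=\lambda\{1+O(\ell^{-1}\log\ell)\}$. The function
$x\mapsto-x^{-1}\log\omega_x$ is nondecreasing and equals $L/\lambda$ at
$\lambda$. Therefore
\begin{equation}\label{eq:kpm}
n\omega_{k_+}\le\eps\ell^{-3},\qquad n\omega_{k_-}\ge\eps\ell^3 .
\end{equation}

(i) Take $k=k_+$ and $\tau=\min\{1,\eps\}k^{-C_0k}/10$. Suppose that
$m\ge C(k!)^2n^k/\tau^2$. By Lemma~\ref{lem:sample}, with probability at least
$1-\alpha/2$, the first $k$ sample cumulants at every $u\in T$ have error less
than $\tau/2$. Choose a law $\tQ\in\cC$ whose corresponding cumulants differ
from the sample cumulants by less than $\tau/2$, and report $\psi_{\tQ}(s)$.
Report zero if there is no such law. The choice is measurable if we take the
first such law in a countable subfamily whose cumulant vectors are dense.

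On the event above, Proposition~\ref{prop:modulus} and \eqref{eq:kpm} bound the
error by $C\eps/\ell+\eps/10\le\eps/5$. The logarithm of the required sample
size is
\[
k\ell+O(k\log k)+O(\ell)=\lambda\{\ell+O(\log\ell)\}.
\]

(ii) Apply Proposition~\ref{prop:twins} with $k=k_-$. By \eqref{eq:kpm}, the
separation is at least $c\eps\ell>2\eps$. Also
$\log\{n^{-3}(n/\ell^9)^k\}\ge\lambda(\ell-C\log\ell)$.
\end{proof}

\section{Good checks: the optimal test at every exponent}\label{sec:checks}

\subsection{The testing problem}

A program consists of two simulators and an evaluator $B$, any of which may be
wrong. Let $Q_i$ be the law of $\log B(X)$ when $X$ comes from the simulator
for $\mathcal H_i$. For a correct program, $Q_1(dy)=e^yQ_2(dy)$; we call such a
pair \emph{calibrated}. Conversely, every calibrated pair comes from a correct
program, namely the one with dataset $y$ and evaluator $e^y$. The relative
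violation of the identity of order $t$ is
\[
\delta_t:=\log\frac{\E_{\Htwo}[B^t]}{\E_{\Hone}[B^{t-1}]}
=\psi_{Q_2}(t)-\psi_{Q_1}(t-1).
\]
A \emph{check} is any possibly randomized test based on $m$ independent draws
from each of $Q_1$ and $Q_2$. Let $N_t$ be the least $m$ for which some check
has the following properties for all $Q_1,Q_2\in\cC$. It accepts with
probability at least $1-\alpha$ if the pair is calibrated, and it rejects with
probability at least $1-\alpha$ if $|\delta_t|\ge\eps$.

\subsection{Sharp cost and half-order optimality}

\begin{theorem}[Minimax cost of a Good check]\label{thm:check}
Fix $b>0$, $\alpha\in(0,\half)$ and $t\in\mathbb R$, and let
$s_t:=\max\{|t|,|1-t|\}$. Assume $\log(n/\eps)\asymp\log n$. For each of
$\Ciid$, $\Cind$ and $\Czf$, as $n\to\infty$,
\[
\log N_t=\frac{\log n\,\log(n/\eps)}{\gamma(s_t)}
\Bigl\{1+O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr\}.
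\]
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Estimate $\psi_{Q_2}(t)$ and $\psi_{Q_1}(t-1)$ to within $\eps/5$ by
Theorem~\ref{thm:core}(i). A term with exponent zero vanishes and needs no
estimate. Reject if the estimates differ by more than $\eps/2$. Since $\gamma$
is decreasing, the larger of the two sample sizes corresponds to $s_t$.

\emph{Lower bound.}
Suppose that $t\ge\half$. Take $Q,\tQ$ from Theorem~\ref{thm:core}(ii) for the
one-sided problem with $s=t$. Translate both by the same amount so that
$M_Q(1)=1$. The pair $(Q_1,Q_2)=(Q^{[1]},Q)$ is calibrated, whereas
$(Q^{[1]},\tQ)$ has $|\delta_t|>2\eps$. Below the stated budget, the rejection
probabilities of any check under these two pairs differ by $o(1)$. A valid
check requires a difference of at least $1-2\alpha$.

If $t<\half$, take $s=t-1$ and translate so that $M_Q(-1)=1$. The same argument
applies to the pairs $(Q,Q^{[-1]})$ and $(\tQ,Q^{[-1]})$.
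\end{proof}

The alternative in this proof is a simulator--evaluator mismatch: one simulator
is replaced and the rest of the program is unchanged. For $\Ciid$ we have
$\gamma(s)\sim\log\log n$. The remainder in $\log N_t$ is then $O(\log n)$, so
the theorem determines $N_t$ up to a polynomial factor.

\begin{corollary}[The half order is uniquely cheapest]\label{cor:half}
Under the assumptions of Theorem~\ref{thm:check}, for every fixed $t\ne\half$
the ratio $N_t/N_{1/2}$ grows faster than any power of $n$.
\end{corollary}

\begin{proof}
We have $s_t>\half$. For $\Cind$ and $\Czf$, it follows that
$\log(N_t/N_{1/2})\asymp\ell^2$. For $\Ciid$, the identity
$W(x)+\log W(x)=\log x$ gives $\gamma(\half)-\gamma(s_t)\to\log(2s_t)$. Hence
\[
\log(N_t/N_{1/2})\sim\frac{\ell L\log(2s_t)}{(\log\ell)^2},
\]
which is of larger order than $\ell$.
\end{proof}

\begin{corollary}[Polynomial budgets miss exponential errors]\label{cor:poly}
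For fixed $b>0$, $t\in\mathbb R$ and $a>0$ there is $c>0$ with the following
property. For large $n$, there are a calibrated pair in $\Ciid$ and a pair in
$\Ciid$ with $|\delta_t|\ge cn$ under which the rejection probabilities of
every check with $m\le n^a$ differ by $o(1)$.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:twins} with a fixed even $k\ge\max\{k_0,a+4\}$, and
form the two pairs as in the proof of Theorem~\ref{thm:check}.
\end{proof}

\paragraph*{Remark (A bound on the total range is not enough).}
Put $h=nb/2$. Let $Q_2$ give mass $1/(1+e^h)$ to $h$ and the rest to $-h$, and
let $Q_1=Q_2^{[1]}$. This pair is calibrated. Replacing $Q_2$ by the point mass
at $-h$ gives $\delta_{1/2}\to-\log2$, while changing $Q_2$ by at most $e^{-h}$
in total variation. Over all laws of range $nb$, a half-order check with fixed
$\eps<\log2$ therefore needs at least $ce^{nb/2}$ draws.

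\subsection{An explicit check}

For $\Cind$ and $\Czf$, the cost in Theorem~\ref{thm:check} is attained by
truncating a power series.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Cumulant Good check of order $t$.}
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item Draw log Bayes factors $Y_1,\dots,Y_m$ under $\Htwo$. Let $\bar Y$ be
their mean, and put $s=t$.
\item Compute the first $k$ coefficients of the expansion
\[
\log\Bigl\{\frac1m\sum_{i=1}^m
\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^{2(Y_i-\bar Y)/b}\Bigr\}
=\sum_{j\ge1}\widehat a_j\zeta^j .
\]
\item Set $\widehat\psi_2=s\bar Y+\sum_{j=1}^k\widehat a_j\tanh(bs/4)^j$.
\item Repeat Steps 1--3 under $\Hone$ with $s=t-1$ to obtain $\widehat\psi_1$.
\item Reject if $|\widehat\psi_2-\widehat\psi_1|>\eps/2$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}[Validity of Algorithm 1]
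For $\Cind$ and $\Czf$, Algorithm~1 meets the requirements in the definition of
$N_t$ when $k=\lceil L/\gamma(s_t)+C\rceil$ and
$m\ge(Cn)^k/\min\{1,\eps^2\}$.
\end{proposition}

\begin{proof}
Consider either sample, with law $Q$. Let $a_j$ be the Taylor coefficients of
$\psi_Q(z)-z\bar Y$ in the variable $\zeta=\tanh(bz/4)$. The mean $\bar Y$ lies
within $nb/2$ of the midpoint of the support, so Lemma~\ref{lem:analytic}(i)
gives $|a_j|\le14n$. The differences $\widehat a_j-a_j$ are the coefficients of
$\psi_{\widehat Q}-\psi_Q$. On the event of Lemma~\ref{lem:sample}, this
function is bounded by $C/\sqrt m$ for $|\zeta|\le cn^{-1/2}$. The error of
Step~3 is therefore at most
\[
Cn\tanh(b|s|/4)^k+(Cn)^{k/2}/\sqrt m ,
\]
which is at most $\eps/5$ for the stated choices.
\end{proof}

\section{Broader implications for normalizing-constant ratios}
\label{sec:ratios}

Let $\widetilde p_1,\widetilde p_2$ be unnormalized densities with normalizing
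constants $Z_1,Z_2$. Put $w=\widetilde p_1/\widetilde p_2$ and $r=Z_1/Z_2$. If
$Q$ is the law of $\log w$ under $p_2$, then its law under $p_1$ is $Q^{[1]}$,
and $\log r=\psi_Q(1)$. Every $Q\in\cC$ arises in this way. Importance sampling
and the geometric and optimal bridges all use only the sampled values of $w$.

Let $N_{\mathrm{one}}$ be the least number of such values, drawn under $p_2$,
from which some estimator achieves $|\log\widehat r-\log r|\le\eps$ with
probability at least $1-\alpha$ for every $Q\in\cC$. Let $N_{\mathrm{two}}$ be
the corresponding number per model when both $p_1$ and $p_2$ are sampled.

\begin{theorem}[Square-root law]\label{thm:ratio}
Fix $b>0$ and $\alpha\in(0,\half)$, and assume $\log(n/\eps)\asymp\log n$. For
each of the three classes, $N_{\mathrm{one}}$ satisfies \eqref{eq:form} with
$\Gamma=\gamma(1)$, and $N_{\mathrm{two}}$ satisfies \eqref{eq:form} with
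$\Gamma=2\gamma(\half)$. In particular,
\[
N_{\mathrm{one}}=N_1^{\,1+o(1)},\qquad
N_{\mathrm{two}}=N_{1/2}^{\,1/2+o(1)} .
\]
\end{theorem}

\begin{proof}
These are the one-sided problem with $s=1$ and the two-sided problem.
Theorem~\ref{thm:core}(i) gives the upper bounds. The targets of the two laws
in Theorem~\ref{thm:core}(ii) differ by more than $2\eps$. An estimator that is
accurate under both laws would force the total variation distance between their
samples to be at least $1-2\alpha$. This gives the lower bounds. The last
display follows from Theorem~\ref{thm:check}.
\end{proof}

\paragraph*{Remark (Checking only the normalization).}
Suppose that both simulators are correct and that the evaluator may be wrong
only by a constant factor $r$. Then $\delta_t=\log r$ for every $t$. The cost
of testing $r=1$ against $|\log r|\ge\eps$ also satisfies \eqref{eq:form} with
$\Gamma=2\gamma(\half)$. The upper bound is Theorem~\ref{thm:core}(i). For the
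lower bound, translate the laws in Theorem~\ref{thm:core}(ii) so that
$\psi_Q(1)=0$.

\medskip
Table~\ref{tab:costs} collects the leading constants for independent terms.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Task & $\lim\log N/(\log n)^2$ & Value at $b=1$\\
\midrule
Check of order $2$ & $1/\log\coth(b/2)$ & $1.30$\\
Check of order $1$; one-sided ratio & $1/\log\coth(b/4)$ & $0.71$\\
Check of order $\half$ & $1/\log\coth(b/8)$ & $0.48$\\
Two-sided ratio & $1/\{2\log\coth(b/8)\}$ & $0.24$\\
\bottomrule
\end{tabular}
\caption{Minimax costs over $\Cind$ or $\Czf$ at a fixed tolerance.}
\label{tab:costs}
\end{table}

\section{Discussion}\label{sec:discussion}

\paragraph*{Implications for Good checks.}
The overlap $\rho$ determines the relative variance of the half-order sample
means. For independent bounded terms it does not determine the cost of the best
check, which is quasi-polynomial even when $\rho$ is exponentially small. The
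choice of exponent recommended by \citet{Okada2026} remains optimal, for a
different reason. Draws under $\Htwo$ and $\Hone$ describe the two sides of
\eqref{eq:TG} near $t=0$ and $t=1$, respectively. Both sides must be continued
analytically to a common exponent, and the longer continuation sets the cost.

\paragraph*{Limitations and directions for future work.}
First, the lower bounds concern procedures that see only the value of the Bayes
factor. They need not hold when the individual terms can be inspected. Such
terms are not always available. For example, the size of a matching in the
monomer--dimer model is distributed as a sum of independent indicators
\citep{HeilmannLieb1972}, although the edges are dependent. Comparing two
activities with ratio $e^b$, on a graph with at most $2n$ vertices, therefore
gives laws in $\Cind$.

Second, membership in the class is assumed under the alternative as well as
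under the null. A prior on a parameter shared by all observations makes them
dependent, and we make no claim for such models unless their laws lie in
$\Czf$.

Third, the results are worst-case and asymptotic, with $b$ fixed. The budgets
can be very large at realistic $n$, and we have not studied Algorithm~1
numerically. Sharp costs for unbounded terms and for Markov chain draws remain
to be found.

\end{document}
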